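\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\Orth}{\operatorname{O}}

\title{A short proof that the worst-case partial pivoting growth factor\\ of orthogonal matrices is asymptotic to $2^n/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting (GEPP) can have exponential growth even on orthogonal matrices. A theorem of Peca-Medlin states that the largest GEPP growth factor of an $n\times n$ real orthogonal matrix, in exact arithmetic, is $c\,2^{n-1}(1+o(1))$ for a constant $c\in[1/\sqrt3,1)$. We give a short, self-contained proof. It follows one vector, the last row of the inverse of the lower triangular factor. It needs neither formulas for the intermediate matrices nor a classification of the matrices with maximal growth. The proof also identifies the constant as $c=2/3$, which disproves the conjecture that $c=1/\sqrt3$.
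\end{abstract}

\section{Introduction and motivations}

Gaussian elimination reduces a nonsingular $A\in\mathbb R^{n\times n}$ to upper triangular form through a sequence $A=A^{(1)},\dots,A^{(n)}=U$, clearing one column at each step. With partial pivoting (GEPP), step $k$ begins with a row swap that brings to the diagonal an entry of largest modulus among those on or below the diagonal in column $k$. The outcome is a factorization $PA=LU$. Since Wilkinson's error analysis \cite{Wi61}, the stability of this process has been measured by the \emph{growth factor}
\begin{equation}
\rho(A)=\frac{\max_{i,j,k}|A^{(k)}_{ij}|}{\max_{i,j}|A_{ij}|}.
\end{equation}

Orthogonal matrices are perfectly conditioned, yet Barlow and Zha \cite{BZ98} showed that their growth can be exponential. Write $g(\Orth(n))$ for the supremum of $\rho$ over the orthogonal group. The main theorem of Peca-Medlin \cite[Theorem~3.9]{PM} states that $g(\Orth(n))=n$ for $n=1,2$, and that
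\begin{equation}\label{eq:PM}
g(\Orth(n))=c\,2^{n-1}(1+o(1))\qquad\text{for a constant } c\in[1/\sqrt3,1).
\end{equation}
That paper mentions $2/3$ as a plausible upper bound for $c$ and conjectures $c=1/\sqrt3$.

We prove \eqref{eq:PM} with $c=2/3$. The idea is that, when $Q=LU$ is orthogonal, the last row of $L^{-1}$ controls both parts of $\rho(Q)$. Its length is the modulus of the last pivot, and its direction is the last column of $Q$. This gives the upper bound in a few lines. For the lower bound, we choose the signs in $L$ so that the last pivot is nearly as large as possible and the largest entry of $Q$ lies in the last column. The other columns of $Q$ are never computed.

\subsection{Outline of paper}

Section~\ref{sec:large} reviews earlier work and proves the one lemma that we use. Section~\ref{sec:orth} introduces the model for the lower bound and then states the upper bound and the main result, Theorem~\ref{thm:main}. The proofs for that section are collected in Section~\ref{sec:proofs}.

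\subsection{Background and notation}\label{sec:notation}

We write $\V e_1,\dots,\V e_n$ for the standard basis and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The orthogonal group is $\Orth(n)$, while $\mathcal O(\cdot)$ denotes a bound up to an absolute constant as $n\to\infty$. Arithmetic is exact. As in \cite{PM}, GEPP makes no swap when the diagonal entry is already an eligible pivot; Remark~\ref{rem:ties} shows that this convention does not affect the theorem.

Call $L$ \emph{admissible} if it is unit lower triangular and $\|L\|_{\max}\le1$. The subdiagonal entries of the lower triangular factor are the multipliers of the elimination. Hence a nonsingular matrix needs no swaps exactly when it equals $LU$ with $L$ admissible and $U$ upper triangular. If GEPP gives $PA=LU$, then $PA$ needs no swaps and $\rho(PA)=\rho(A)$, since the intermediate matrices agree up to the order of their rows.

For admissible $L$, let $L=QR$ be the QR factorization in which $R$ has positive diagonal, and write $Q(L)=Q$. For every $s$, the first $s$ columns of $Q(L)$ and of $L$ span the same space. Also $Q(L)=LR^{-1}$, so $Q(L)$ needs no swaps and has lower triangular factor $L$. This way of prescribing the multipliers of an orthogonal matrix comes from \cite{BZ98}.

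\section{Large growth and the last pivot}\label{sec:large}

One GEPP step at most doubles the largest entry, so
\begin{equation}\label{eq:double}
\|A^{(k)}\|_{\max}\le2^{k-1}\|A\|_{\max}.
\end{equation}
Wilkinson \cite{Wi61} showed that the resulting bound $\rho(A)\le2^{n-1}$ is attained, and Higham and Higham \cite{HH89} classified the real matrices that attain it. Up to signs, their lower triangular factor is
\[
L_n=\V I-\sum_{i>j}\V e_i\V e_j^T .
\]
Barlow and Zha \cite{BZ98} used $Q(L_n)$ to maximize a $2$-norm version of the growth factor. For recent worst-case results on other matrix classes and pivoting rules, see Shah and Urschel \cite{SU26}.

The only earlier argument for \eqref{eq:PM} that we know is that of \cite{PM}. It verifies closed formulas for all entries of $Q(L_n)$ at all stages of the elimination, and deduces $\rho(Q(L_n))=(2^{n-1}/\sqrt3)(1+o(1))$. It then applies the classification in \cite{HH89} to obtain $g(\Orth(n))<2^{n-1}$ for each $n\ge3$. These two facts do not by themselves show that $g(\Orth(n))/2^{n-1}$ converges, or that it stays bounded away from $1$. We prove \eqref{eq:PM} in the strong sense, with one constant $c$ independent of $n$.

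Our tool is the following lemma.

\begin{lemma}\label{lem:x}
Let $n\ge2$ and $Q=LU\in\Orth(n)$, with $L$ admissible and $U$ upper triangular. Let $\V x^T$ be the last row of $L^{-1}$. Then
\begin{equation}\label{eq:pivot}
|U_{nn}|=\|\V x\|_2,\qquad Q\V e_n=\pm\V x/\|\V x\|_2,
\end{equation}
and
\begin{equation}\label{eq:xbound}
x_n=1,\qquad |x_j|\le2^{n-1-j}\quad\text{for } j<n.
\end{equation}
Equality holds throughout \eqref{eq:xbound} when $L=L_n$.
\end{lemma}

\begin{proof}
We have $\V x^TQ=\V e_n^TU=U_{nn}\V e_n^T$. Thus $\V x=U_{nn}Q\V e_n$, which gives \eqref{eq:pivot}. The equation $\V x^TL=\V e_n^T$ says that $x_n=1$ and $x_j=-\sum_{i>j}L_{ij}x_i$ for $j<n$. Downward induction gives $|x_j|\le1+\sum_{j<i<n}2^{n-1-i}=2^{n-1-j}$, with equality if all multipliers are $-1$.
\end{proof}

Both parts of the lemma are standard. The last row of $L^{-1}$ and the bound \eqref{eq:xbound} underlie Trefethen's analysis of the last pivot of a Gaussian matrix \cite{Tr26}. The $2$-norms of the rows of $L^{-1}$ are used in \cite{PM} to bound the numerator of $\rho(Q)$ from above.

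\begin{remark}\label{rem:old}
The lemma already gives the lower bound of \cite{PM}, for every $n\ge2$. Entries of an orthogonal matrix have modulus at most $1$, so
\[
\rho(Q(L_n))\ge\|\V x\|_2=\sqrt{\frac{4^{n-1}+2}{3}}>\frac{2^{n-1}}{\sqrt3}.
\]
\end{remark}

\section{Large GEPP growth on $\Orth(n)$}\label{sec:orth}

\subsection{A square wave growth model, $Z_n$}

The largest entry in the last column of $Q(L_n)$ tends to $\sqrt3/2$, but some diagonal entries tend to $1$ \cite{PM}. We remove these larger entries by changing the signs of multipliers far from the diagonal, which barely affects the last pivot.

For $n\ge3$, put $K=\lfloor(n-1)/2\rfloor$, so that $n\in\{2K+1,2K+2\}$. Let $S_n$ be the admissible matrix with
\begin{equation}
(S_n)_{ij}=\sigma_{i-j}\quad\text{for } i\ge j,\qquad\text{where }\sigma_t=(-1)^{\lceil t/K\rceil},
\end{equation}
and let $Z_n=Q(S_n)$. For instance,
\[
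S_7=\left[\begin{array}{rrrrrrr}
1\\
-1&1\\
-1&-1&1\\
-1&-1&-1&1\\
1&-1&-1&-1&1\\
1&1&-1&-1&-1&1\\
1&1&1&-1&-1&-1&\phantom{-}1
\end{array}\right].
\]

\begin{proposition}\label{prop:model}
Let $n\ge3$, and let $\V x^T$ be the last row of $S_n^{-1}$. Then
\begin{enumerate}
\item[\rm(i)] $(Z_n)_{ij}^2\le9/13$ for all $i\ge2$ and all $j$;
\item[\rm(ii)] $|x_i/2^{n-1-i}-1|\le n2^{2-K}$ for all $i<n$.
\end{enumerate}
\end{proposition}

Because $9/13<3/4$, this places the largest entry of $Z_n$ in its upper right corner when $n$ is large, and we obtain the following bound.

\begin{corollary}\label{cor:lower}
As $n\to\infty$,
\[
\rho(Z_n)\ge\frac{\|\V x\|_2}{\|Z_n\|_{\max}}=\frac{2^n}{3}\bigl(1+\mathcal O(n2^{-n/2})\bigr).
\]
\end{corollary}

\subsection{Worst-case orthogonal growth}

Asymptotically, no orthogonal matrix has larger growth than $Z_n$.

\begin{proposition}\label{prop:upper}
If $n\ge2$ and $Q\in\Orth(n)$, then $\rho(Q)\le(2^n+2^{3-n})/3$.
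\end{proposition}

For $Q(L_n)$ and the matrices obtained from it by sign changes, this bound appears in \cite[Section~3.2]{PM}, where the denominator of $\rho$ is also estimated by the last column. What we add is that the bound holds on all of $\Orth(n)$.

\begin{theorem}\label{thm:main}
For $n=1,2$ we have $g(\Orth(n))=n$. For every $n\ge3$,
\begin{equation}\label{eq:finite}
\frac1{\sqrt3}<\frac{g(\Orth(n))}{2^{n-1}}\le\frac34,
\end{equation}
and as $n\to\infty$,
\begin{equation}\label{eq:main}
g(\Orth(n))=\frac23\cdot2^{n-1}\bigl(1+\mathcal O(n2^{-n/2})\bigr).
\end{equation}
In particular, \eqref{eq:PM} holds with $c=2/3$.
\end{theorem}

The bounds \eqref{eq:finite} imply both estimates for $g(\Orth(n))$ established in \cite{PM}, and they use only Lemma~\ref{lem:x} and Proposition~\ref{prop:upper}. The model $Z_n$ is needed only to show that the limit exists and to find its value.

\begin{remark}\label{rem:ties}
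The theorem holds for any rule of breaking ties. The proof of the upper bound does not depend on the rule. Each lower bound has the form $\|\V x\|_2/\|Q(L)\|_{\max}$, which is continuous in $L$. Multiplying the subdiagonal entries of $L$ by $1-\varepsilon$ removes all ties, and letting $\varepsilon\downarrow0$ gives the same lower bound for the supremum.
\end{remark}

\section{Proofs of results in Section~\ref{sec:orth}}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Write $S=S_n$ and $Z=Z_n$, and set $\V e_i=\V 0$ and $x_i=0$ for $i>n$. The difference $\sigma_t-\sigma_{t+1}$ is $2(-1)^{t/K}$ if $K$ divides $t$, and is $0$ otherwise. Since $n\le2K+2$, consecutive columns of $S$ therefore differ by
\begin{equation}\label{eq:d}
\V d_s:=S\V e_s-S\V e_{s-1}=-\V e_{s-1}+2\V e_s-2\V e_{s+K}+2\V e_{s+2K},\qquad 2\le s\le n.
\end{equation}
In particular, $\|\V d_s\|_2^2\le13$.

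(i) Let $2\le i\le n$. Since $n\ge2K+1$, there is an $s$ with $2\le s\le n-K$ and $i\in\{s,s+K\}$.

Suppose $j\le s$. Because $\sigma_{t+K}=-\sigma_t$, each of the first $s$ columns of $S$ has opposite entries in rows $s$ and $s+K$. The unit vector $Z\V e_j$ lies in their span, so it has the same property. Hence $Z_{ij}^2\le1/2$.

Suppose $j>s$. Then $Z\V e_j$ is orthogonal to the first $s$ columns of $S$, and so to $\V d_s$. Bessel's inequality for $\V e_i$ and the orthonormal pair $Z\V e_j$, $\V d_s/\|\V d_s\|_2$ gives
\[
Z_{ij}^2\le1-\frac{(\V e_i^T\V d_s)^2}{\|\V d_s\|_2^2}\le1-\frac4{13}=\frac9{13}.
\]

(ii) The vector $\V x$ is orthogonal to the first $n-1$ columns of $S$. The last of these is $\V e_{n-1}-\V e_n$, so $x_{n-1}=x_n=1$. For $2\le s\le n-1$ we have $\V x^T\V d_s=0$. As $|x_i|\le2^{n-i}$ for all $i$ by \eqref{eq:xbound}, equation \eqref{eq:d} yields
\[
|x_{s-1}-2x_s|\le2|x_{s+K}|+2|x_{s+2K}|\le2^{n-s}\cdot2^{2-K}.
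\]
Thus $y_i=x_i/2^{n-1-i}$ satisfies $y_{n-1}=1$ and $|y_{s-1}-y_s|\le2^{2-K}$. Summing over $i<s\le n-1$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
The inequality follows from \eqref{eq:pivot}. Put $\delta=n2^{-n/2}$. Proposition~\ref{prop:model}(ii) gives
\[
x_1=2^{n-2}(1+\mathcal O(\delta)),\qquad \|\V x\|_2^2=\frac{4^{n-1}}3(1+\mathcal O(\delta)).
\]
By \eqref{eq:pivot}, $(Z_n)_{1n}^2=x_1^2/\|\V x\|_2^2\to3/4$, so $(Z_n)_{1n}^2>9/13$ for large $n$. This entry then exceeds in modulus the other entries of the first row, since that row is a unit vector. It exceeds all remaining entries by Proposition~\ref{prop:model}(i). Hence $\|Z_n\|_{\max}=|x_1|/\|\V x\|_2$, and
\[
\frac{\|\V x\|_2}{\|Z_n\|_{\max}}=\frac{\|\V x\|_2^2}{|x_1|}=\frac{2^n}3(1+\mathcal O(\delta)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
After permuting rows, we may assume that $Q=LU$ with $L$ admissible. Put $a=2^{n-2}$. Every nonzero entry met in the elimination, except possibly $U_{nn}$, occurs in some $Q^{(k)}$ with $k\le n-1$. By \eqref{eq:double} its modulus is at most $a\|Q\|_{\max}$. As $a<2^n/3$, it remains to bound $|U_{nn}|/\|Q\|_{\max}$.

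With $\V x$ as in Lemma~\ref{lem:x}, let $\mu=\|\V x\|_\infty$ and $\nu=\mu^{-1}\sum_{i\ge2}x_i^2$. By \eqref{eq:xbound},
\[
\mu\le a,\qquad \nu\le\sum_{i\ge2}|x_i|\le a,\qquad \mu\nu=\sum_{i\ge2}x_i^2\le\frac{a^2+2}3.
\]
By \eqref{eq:pivot}, $|U_{nn}|=\|\V x\|_2$ and $\|Q\|_{\max}\ge\mu/\|\V x\|_2$. Using $x_1^2\le\mu^2$ and then $(a-\mu)(a-\nu)\ge0$, we get
\[
\frac{|U_{nn}|}{\|Q\|_{\max}}\le\frac{\|\V x\|_2^2}{\mu}\le\mu+\nu\le a+\frac{\mu\nu}{a}\le\frac{4a}3+\frac2{3a}=\frac{2^n+2^{3-n}}3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $n=1$ is trivial. For $n=2$, Proposition~\ref{prop:upper} gives $\rho\le2$, and $Q(L_2)=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$ attains this value, since its last pivot is $\sqrt2$. For $n\ge3$, the same proposition gives
\[
\frac{g(\Orth(n))}{2^{n-1}}\le\frac{2+4^{2-n}}3\le\frac34 .
\]
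Together with Remark~\ref{rem:old} this proves \eqref{eq:finite}, and together with Corollary~\ref{cor:lower} it proves \eqref{eq:main}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BZ98}
J.~L. Barlow and H.~Zha,
\emph{Growth in Gaussian elimination, orthogonal matrices, and the 2-norm},
SIAM J. Matrix Anal. Appl., 19 (1998), pp.~807--815.

\bibitem{HH89}
N.~J. Higham and D.~J. Higham,
\emph{Large growth factors in Gaussian elimination with pivoting},
SIAM J. Matrix Anal. Appl., 10 (1989), pp.~155--164.

\bibitem{PM}
J.~Peca-Medlin,
\emph{Growth factors of orthogonal matrices and local behavior of Gaussian elimination with partial and complete pivoting},
arXiv:2308.16146, 2023. Numbering follows the version of April 2024.

\bibitem{SU26}
R.~Shah and J.~Urschel,
\emph{Entry growth in Gaussian elimination},
arXiv:2608.19189, 2026.

\bibitem{Tr26}
L.~N. Trefethen,
\emph{Instability of Gaussian elimination is exponentially rare (proof of partial result)},
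arXiv:2610.04761, 2026.

\bibitem{Wi61}
J.~H. Wilkinson,
\emph{Error analysis of direct methods of matrix inversion},
J. ACM, 8 (1961), pp.~281--330.

\end{thebibliography}

\end{document}
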